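# Optimal Off-Policy Evaluation from Loggers That Do Not Share Their Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient multi-logger estimator of Kallus, Saito and Uehara divides by the pooled propensity, so every logger must be run on the contexts of all the others. The precision-weighted estimators it dominates need no such exchange. We determine exactly how much of the exchange is necessary. Suppose the loggers hold $n$ contexts of $d\gg\log n$ bits and may run any interactive protocol of length $2^{o(d)}$ that reveals at most $\kappa nd$ bits about them. We show that the local minimax mean-squared error is $(V(\kappa)+o(1))/n$ for an explicit function $V$. The optimal protocol publishes a fraction $\kappa$ of the contexts in full. The unrestricted efficiency bound can require all of them, even when the mean rewards are known to nearly parametric accuracy. At $\kappa=0$, a form of precision weighting is optimal under a support condition. For two deterministic loggers, no differentially private protocol is even consistent.

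## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a new policy from decisions made by older ones. Those decisions often come from several sources, such as hospitals or business units, each following its own logging policy. Combining the sources is attractive because one logger may explore the actions that another neglects.

Agarwal et al. (2017) studied two ways of doing so. One weights every record by the average of all logging policies. The other computes an estimate from each dataset and averages the estimates by precision. Neither always has the smaller variance. Kallus, Saito and Uehara (2020) settled the comparison by deriving the efficiency bound $V^*$ and showing that a doubly robust estimator with pooled weights attains it.

The two approaches make very different demands on the owners of the data. Precision weighting needs two numbers from each. Pooled weighting needs each logger's propensity at every other logger's contexts. If a policy is too large to hand over, the obvious implementation sends it the raw contexts, which are often the most sensitive part of the log. Since the target is one scalar, one might hope that hashing, sketching or interaction could attain $V^*$ while revealing much less.

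We prove that they cannot. First, we construct unbiased estimators that disclose a random subset of the contexts (Section 3.1). Second, we show that the best of them is optimal among all protocols with the same leakage, including the leading constant (Section 3.2). This is our main result. We then identify the two ends of the resulting curve with pooling and precision weighting (Section 4). Finally, we give an example in which the effective sample size is the number of contexts revealed, however large the logs are (Section 5). All proofs are in the appendices.

## 2 Background

We first describe the model and then the work closest to ours.

### 2.1 Problem Setup

Contexts lie in $\{0,1\}^d$, the action set is finite, and rewards are binary with mean $q(s,a)$. Logger $k\in[K]$ contributes $n_k=\rho_kn$ independent records with
$$s\sim p_S,\qquad a\sim\pi_k(\cdot\mid s),\qquad r\sim\mathrm{Bernoulli}(q(s,a)).$$
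The number $K$ and the proportions $\rho_k>0$ are fixed. We index the records as $(k_i,S_i,A_i,R_i)$ and write $\pi_*=\sum_k\rho_k\pi_k$. The target is $J=\sum_{s,a}p_S(s)\pi^e(a\mid s)q(s,a)$. We write $\log$ for the binary logarithm.

Everyone can compute a shared feature $x(s)$. It determines the evaluation policy $\pi^e(a\mid x)$ and a reward model $q_0(x,a)\in(0,1)$. The *label* of a context, and the part of it that logger $k$ can compute, are
$$Z(s)=\big(x(s),\pi_1(\cdot\mid s),\dots,\pi_K(\cdot\mid s)\big),\qquad Z_k(s)=\big(x(s),\pi_k(\cdot\mid s)\big).$$
For a label $z$, the symbols $z_k$, $\pi_k(a\mid z)$ and $\pi_*(a\mid z)$ have the corresponding meanings.

**Assumption 1 (Finite Labels and Weak Overlap).** Labels lie in a fixed finite set $\mathcal Z$. For every $z\in\mathcal Z$, if $\pi^e(a\mid x)>0$ then $\pi_*(a\mid z)>0$.

This assumption holds throughout. An *instance* is a triple $(Z,p_S,q)$.

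**Protocols.** Logger $k$ knows the whole function $Z_k$ and its own contexts. The summaries
$$Y_i=(k_i,Z_{k_i}(S_i),A_i,R_i)$$
are public at no charge. They include the actions, rewards and logged propensities.

The loggers write a transcript $W\in\{0,1\}^T$ on a public board, in any number of rounds. The public information determines who writes next. Each bit may depend on that information, on the writer's knowledge and on the writer's private coins. The estimate is a function of $(Y_{1:n},W)$. The *leakage* on an instance is the mutual information
$$I(W;S_{1:n}\mid Y_{1:n}).$$

This covers two familiar constraints. A protocol that sends $B$ bits leaks at most $B$. Call a protocol *$\varepsilon$-private* if replacing one context by another with the same $Z_{k_i}$ changes every transcript probability by a factor of at most $e^\varepsilon$. This is weaker than $\varepsilon$-differential privacy for the records. Changing the contexts one at a time shows that it implies leakage at most $\varepsilon n\log e$.

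**Local risk.** Fix a distribution $\nu$ with full support on $\mathcal Z$, and radii $b_n\to0$ with $\sqrt n\,b_n\to\infty$. Let $\mathcal M_n$ contain the instances with
$$\max_z|p_S(Z=z)-\nu(z)|\le b_n,\qquad \max_{s,a}|q(s,a)-q_0(x(s),a)|\le b_n.$$
Protocols may depend on $\nu$ and $q_0$, so they have a consistent reward model for free. We study
$$\mathcal R_n(B,T)=\inf\ \sup_{\mathcal M_n}\mathbb E(\hat J-J)^2.$$
The infimum is over protocols of length $T$ that leak at most $B$ on every instance in $\mathcal M_n$.

### 2.2 Previous Work and the Cost of Pooling

Let $Q$ be the law of $O=(k,z,a,r)$ under which $k\sim\rho$ and $z\sim\nu$ are independent, $a\sim\pi_k(\cdot\mid z)$, and $r\sim\mathrm{Bernoulli}(q_0(x,a))$. Put $Y=(k,z_k,a,r)$, $\sigma^2=q_0(1-q_0)$, $v_0(x)=\sum_a\pi^e(a\mid x)q_0(x,a)$ and $J_0=\mathbb E_\nu v_0$. The efficient influence function and bound of Kallus et al. (2020) are
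$$\phi=\frac{\pi^e(a\mid x)}{\pi_*(a\mid z)}(r-q_0)+v_0-J_0,\qquad V^*=\mathbb E_Q\phi^2.$$
In general $\phi$ is not a function of $Y$. This is the source of the cost we study.

Li and Owen (2023) show that pooling dominates linear aggregation in batched experiments. Biswas and Zhu (2026) compare pooled and per-logger weights, and Huh and Seo (2026) optimize multi-logger importance weights. These works place no limit on sharing. Khellaf et al. (2024) compare the variance and communication of particular federated treatment-effect estimators. Ziomek et al. (2022) prove communication lower bounds for distributed value-function estimation with a single round. We know of no earlier bound on what pooled weights must reveal.

Hadar et al. (2019) found the exact constant for interactively estimating a correlation, and McGregor et al. (2010) showed that two-party differential privacy can be far less accurate than a trusted curator. These are the closest precedents for our conclusions.

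Our proofs borrow from three sources.

- The quadratic form in Section 3 is the information under two-phase sampling (Robins et al., 1994). Letting rewards vary with a rough propensity is an idea of Robins and Ritov (1997).
- Bounding the Fisher information of a transcript and applying the van Trees inequality follows Barnes et al. (2020).
- The partition in Appendix A comes from query-to-communication lifting (Göös et al., 2016, 2020). So does the principle that well-spread pointers read nearly independent table entries.

The lifting theorems just cited concern two parties and lose constant factors. We need a version with constant one, for leakage rather than length, in which each of $K$ parties holds both pointers and a table correlated with the other tables. We prove that version in full.

## 3 Optimality

We first optimize over a simple class of protocols and then show that nothing outside the class does better.

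### 3.1 A Class of Unbiased Protocols

Consider the finite-dimensional space of scores
$$\mathcal T=\{g=\eta(z)+\theta(z,a)(r-q_0):\ \mathbb E_\nu\eta=0\},$$
which contains $\phi$. Write $\bar g=\mathbb E_Q[g\mid Y]$. A *disclosure rule* is a function $\delta(Y)\in[0,1]$. Define
$$\Lambda_\delta(g)=\mathbb E_Q[\bar g^2]+\mathbb E_Q[\delta(Y)\operatorname{var}_Q(g\mid Y)],$$
$$V_\delta=\sup_{g\in\mathcal T}\{2\mathbb E_Q[\phi g]-\Lambda_\delta(g)\},\qquad V(\kappa)=\min_{\delta:\,\mathbb E_Q\delta\le\kappa}V_\delta.\tag{1}$$
Computing $V(\kappa)$ is a finite-dimensional convex problem. We have $V(1)=V^*$, and the constant rule gives $V(\kappa)\le V^*/\kappa$ for $0<\kappa\le1$. The value $V(0)$ may be infinite. Whenever $V_\delta$ is finite, the concave quadratic in (1) has a maximizer.

**Algorithm 1 (Partial Disclosure).** The input is a rule $\delta$ and a maximizer $g$ in (1).

1. Draw $\Delta_i\sim\mathrm{Bernoulli}(\delta(Y_i))$ independently and announce these bits.
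2. When $\Delta_i=1$, the owner publishes $S_i$ and every logger $k$ replies with $Z_k(S_i)$. This reveals $O_i=(k_i,Z(S_i),A_i,R_i)$.
3. Return
$$\hat J_\delta=J_0+\frac1n\sum_{i=1}^n\big[\bar g(Y_i)+\Delta_i\{g(O_i)-\bar g(Y_i)\}\big].$$

For large $d$, the transcript has at most $2nd$ bits.

**Theorem 1.** *The estimator $\hat J_\delta$ is unbiased on every instance. Uniformly over $\mathcal M_n$, its variance is at most $(V_\delta+o(1))/n$ and its leakage is at most $nd(\mathbb E_Q\delta+o(1))$. If $\delta=0$, the leakage is zero.*

Thus errors in $\nu$ and $q_0$ never bias the estimate. The rule may depend on the reward, which allows it to favor records with large residuals.

### 3.2 The Class of All Protocols

A general protocol need not publish any context. It can reveal a little about each one and choose what to reveal in response to the other loggers. The next theorem shows that this freedom gains nothing to first order.

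**Theorem 2 (Efficiency Bound under Limited Leakage).** *Let $n\to\infty$ with $T\ge2nd$, $\log T=o(d)$ and $B/(nd)\to\kappa\in[0,\infty)$. Then*
$$n\,\mathcal R_n(B,T)\longrightarrow V(\kappa).$$

The lower bound applies in particular to protocols that send $\kappa nd$ bits. With $\kappa=0$, it applies to $\varepsilon$-private protocols for any $\varepsilon=o(d)$. It holds even if whoever computes the final estimate is given all the policies.

Some limit on length is necessary, because with $O(2^d)$ bits the loggers can publish their policies at zero leakage. The theorem therefore concerns policies that do not fit in the transcript. They need not always be exponentially large (Remark 1 in Appendix A).

The proof shows that, for suitable policies, a protocol leaking $B$ bits effectively singles out about $B/d$ records. For all other records, the unseen parts of the labels remain almost independent, with the distributions they had before anyone spoke.

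## 4 Pooling vs Precision Weighting

We next compute the two ends of the curve. Let $\kappa^*$ be the $Q$-probability that $\pi^e(a\mid x)>0$ and that $z_k$ does not determine $\pi_*(a\mid z)$. This is the fraction of records whose owner cannot compute the pooled weight. Define also the harmonic mean propensity
$$\tilde\pi_k(a\mid x)=\big(\mathbb E_\nu[1/\pi_k(a\mid z)\mid x]\big)^{-1},$$
which is zero if the expectation is infinite.

**Theorem 3.** *(i) $V(\kappa)=V^*$ if and only if $\kappa\ge\kappa^*$.*

*(ii) Suppose that, for each $x$, the possible values of $(\pi_1(\cdot\mid z),\dots,\pi_K(\cdot\mid z))$ form a product set. Then*
$$V(0)=\operatorname{var}_\nu[v_0]+\mathbb E_\nu\sum_{a:\,\pi^e(a\mid x)>0}\frac{\pi^e(a\mid x)^2\sigma^2(x,a)}{\sum_k\rho_k\tilde\pi_k(a\mid x)}.\tag{2}$$

By part (i), the obvious implementation of the efficient estimator has asymptotically minimal leakage. If $\pi^e$ has full support and no logger can ever infer the pooled propensity alone, then $\kappa^*=1$. Efficient estimation of one scalar then requires revealing $(1-o(1))nd$ bits, which is essentially all the contexts.

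Part (ii) restricts only the support of $\nu$, so the policies may be strongly correlated. Formula (2) is $V^*$ with each propensity replaced by its harmonic mean. It is attained by precision weighting separately for each $(x,a)$.

When $x$ is constant and $\pi^e$ plays a single action, (2) equals $\sigma^2/\sum_k\rho_k\tilde\pi_k$. This is exactly the asymptotic variance of DR-PW, the precision-weighted doubly robust estimator that Kallus et al. show to be suboptimal. In this case DR-PW is optimal among all protocols in Theorem 2 that leak $o(nd)$ bits.

The gap between the two ends is unbounded, even when every logger overlaps the target. Take two equally large loggers whose propensities for the target action lie in $\{\gamma,1\}$. Give $(\gamma,\gamma)$ probability $\gamma$ and the other three pairs equal probabilities. Then $V^*\le3\sigma^2$, whereas $V(0)\ge\sigma^2/(3\gamma)$.

## 5 Estimation with Deterministic Logging Policies

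Weak overlap allows the loggers to cover the target jointly when none does alone. Leakage can then determine the rate of convergence.

Take $K=2$, $\rho_1=\rho_2=1/2$, actions $\{0,1\}$ and constant $x$. The target always plays action 1. Both loggers are deterministic, and at least one plays action 1 at every context. We write the three labels as $10$, $01$ and $11$. The pooled importance weights are at most 2.

**Theorem 4.** *(i) If $\nu$ is uniform and $q_0=1/2$, then $V^*=5/12$ and*
$$V(\kappa)=\frac38+\frac1{36\kappa}\qquad\text{for }0<\kappa\le\frac23.$$

*There are also absolute constants $c,C>0$ such that the following hold for even $n\ge C$, $T\ge2nd$ and $d\ge C\log T$.*

*(ii) Over all instances with these three labels, the minimax mean-squared error of length-$T$ protocols with leakage at most $B$ lies between*
$$\frac{c}{1+\min(n,B/d)}\qquad\text{and}\qquad\frac{C}{1+\min(n,B/d)}.$$

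*(iii) Every $\varepsilon$-private protocol of length $T$ with $\varepsilon\le d/2$ has worst-case mean-squared error at least $c$.*

Up to constants, the undisclosed records are of no use here, although their actions, rewards and logged propensities are public. By contrast, a trusted curator could add Laplace noise of order $1/(\varepsilon n)$ to the pooled estimator and obtain privacy at no first-order cost.

## 6 Conclusions and Future Directions

We extended the multi-logger efficiency bound to a curve indexed by how much the loggers reveal about their contexts. Pooling and precision weighting are optimal at opposite ends of this curve, and publishing a well-chosen random subset of contexts is optimal throughout. The improvement obtained by Kallus et al. therefore cannot be separated from the exchange of contexts.

Our bounds are information-theoretic and concern a public channel. They do not rule out secure computation based on cryptographic assumptions, or on private channels among three or more loggers. We also leave open the case where $d$ is close to $\log n$, so that contexts begin to repeat, and the case where $K$ grows with $n$.

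## A From Leakage to Disclosure

Put $M=2^d$. Let $\beta>0$ be the smallest value of $\nu(z)$, $q_0/2$ and $(1-q_0)/2$. Constants may depend on the fixed objects of Section 2.1, but not on $n$, $d$, $T$ or the protocol.

For a summary $y_i$, let $\Omega_i$ be the set of contexts whose value of $Z_{k_i}$ agrees with $y_i$. Let $\nu_i$ be $\nu$ conditioned on that value of $z_{k_i}$.

Call an instance *simple* if $p_S(s)\propto u(Z(s))$ for some $u:\mathcal Z\to[1/2,2]$, and $q(s,a)=q(Z(s),a)\in[\beta,1-\beta]$. For such an instance, put
$$\ell_i(z)=u(z)\,q(z,a_i)^{r_i}\{1-q(z,a_i)\}^{1-r_i}\in[\beta/2,2].$$
Let $P_i$ be the distribution on labels proportional to $\nu_i\ell_i$. It depends on the data only through $y_i$.

**Lemma 1.** *There are constants $C_0$ and $C_1\ge2C_0$ with the following property. Let $n\ge C_1$, $T\ge nd$ and $d\ge C_1\log T$. For every protocol of length $T$, there exist a label map $Z$ and a finite-valued statistic $G$ of the data and transcript. The frequency of each label $z$ in $\{0,1\}^d$ is within $1/n$ of $\nu(z)$. The statistic $G$ determines $Y_{1:n}$, $W$, an event $E$, a set $D\subseteq[n]$ and the contexts $(S_i)_{i\in D}$. On every simple instance with label map $Z$:*

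*(a) $\mathbb P(E^c)\le C_0/n$.*

*(b) On $E$, the conditional law of $(Z(S_i))_{i\notin D}$ given $G$ is pointwise at least $(1-2K/n)\bigotimes_{i\notin D}P_i$.*

*(c) If the leakage is at most $B$, then*
$$\mathbb E|D|\le\frac{B+C_0\log T}{d-C_0\log T}.$$

*(d) If the protocol is $(d/2)$-private, then $D=\emptyset$ almost surely.*

*Proof.* Let $\mathcal Y$ be the finite set of possible summaries. Let $m$ be the smallest even integer with
$$2^m\ge4K\,2^T(M|\mathcal Y||\mathcal Z|)^n,$$
and put $L=64mn^5/\beta^2$ and $\tau=(\beta/8)^n$. Then $m=O(T)$ and $\log L=O(\log T)$.

**Step 1: partitioning each logger's contexts.** Write $s^{(k)}$ for the tuple of contexts of logger $k$. Since the private coins are independent,
$$\mathbb P(W=w\mid\text{all inputs})=\prod_kf_k(s^{(k)}).$$
Here $f_k$ is the probability that logger $k$ writes its bits of $w$ when shown the preceding bits. Besides $s^{(k)}$, it depends only on $(Z_k,y_{1:n},w)$.

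Fix $(k,Z_k,y_{1:n},w)$. Start with the tuples in $\prod_{i:k_i=k}\Omega_i$ that have distinct entries, weighted by $f_k$. Repeat the following while the remaining weight exceeds $\tau$ times the initial weight.

- Choose an inclusion-maximal set $C$ of coordinates such that some assignment to them carries a fraction at least $L^{-|C|}$ of the remaining weight. The empty set always qualifies. Break ties by a fixed rule.
- Remove the remaining tuples with that assignment. Call them a *cell* with fixed coordinates $C$.

All tuples outside the cells, including those with repeated entries, form the *leftover*.

By maximality, the normalized weight $\mu$ on a cell is spread over its free coordinates:
$$\mu(s_H=\alpha)\le L^{-|H|}\quad\text{for every set }H\text{ disjoint from }C\text{ and every }\alpha.\tag{3}$$
Removing a cell multiplies the remaining weight by at most $\exp(-L^{-|C|})$. Before the last removal, more than a fraction $\tau$ remains. Hence
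$$\sum_{\text{cells}}L^{-|C|}\le1+\ln(1/\tau).\tag{4}$$

**Step 2: choosing the policies.** Draw the labels $Z(s)$ independently from $\nu$. Fix $k$ and condition on the function $Z_k$. This determines all of logger $k$'s cells, for all $(y_{1:n},w)$. The labels remain independent, and $Z(s)\sim\nu_i$ for $s\in\Omega_i$.

Fix a cell, and for each free coordinate $i$ fix a label $z^i$ with $\nu_i(z^i)>0$. For $s\in\Omega_i$, put
$$\chi_i(s)=\mathbf 1\{Z(s)=z^i\}/\nu_i(z^i)-1.$$
This variable has mean zero and absolute value at most $1/\beta$. Expanding the product gives
$$F:=\frac{\mu(Z(s_i)=z^i\text{ for all free }i)}{\prod_{i\text{ free}}\nu_i(z^i)}=1+\sum_{H\ne\emptyset}F_H,\qquad F_H=\mathbb E_{s\sim\mu}\prod_{i\in H}\chi_i(s_i),$$
where $H$ ranges over sets of free coordinates.

Write $F_H^m$ as an expectation over $m$ independent draws from $\mu$, arranged as the rows of an $m\times|H|$ array. If some context occurs only once in the array, the expectation over $Z$ vanishes. Otherwise, at least half of the positions repeat a context from an earlier row, because the entries within a row are distinct.

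Earlier rows contain at most $mn$ contexts. Applying (3) row by row, any prescribed $h$ positions are all repeats with probability at most $(mn/L)^h$. There are at most $2^{m|H|}$ sets of $m|H|/2$ positions. Therefore
$$\mathbb E_ZF_H^m\le\Big(\frac2\beta\sqrt{\frac{mn}{L}}\Big)^{m|H|}=(4n^2)^{-m|H|}.$$
By Minkowski's inequality,
$$\|F-1\|_m\le\Big(1+\frac1{4n^2}\Big)^n-1\le\frac1{2n}.$$
Markov's inequality then gives $\mathbb P_Z(|F-1|>1/n)\le2^{-m}$.

Each partition has at most $M^n$ cells. Take a union bound over loggers, summaries, transcripts, cells and label vectors. With probability at least $3/4$,
$$|F-1|\le1/n\quad\text{in all these cases.}\tag{5}$$
By Chebyshev's inequality, all label frequencies are within $1/n$ of $\nu$ except with probability at most $n^2/M\le1/4$. Fix a map $Z$ with both properties. For $C_1$ large, it satisfies $|\Omega_i|\ge\beta M/2$.

**Step 3: the statistic, and claims (a) and (b).** Let $G$ record $Y_{1:n}$, $W$, and the cell or leftover containing each logger's tuple. Let $E$ be the event that no tuple is in a leftover. Let $D$ be the union of the fixed coordinates of the recorded cells. None of these definitions involves $p_S$ or $q$.

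On a simple instance, the contexts are independent given $Y_{1:n}$, and $S_i$ has law proportional to $\ell_i(Z(s))$ on $\Omega_i$. Given $W$ as well, the $K$ tuples remain independent, with laws proportional to
$$f_k(s^{(k)})\prod_{i:k_i=k}\ell_i(Z(s_i)).\tag{6}$$

The product in (6) varies by a factor of at most $(4/\beta)^n$. So the leftover tuples with distinct entries have conditional probability at most $(4/\beta)^n\tau=2^{-n}$ for each logger. Repeated contexts have unconditional probability at most $4n^2/M\le1/n$. This proves (a).

Within a cell, the factors of (6) at fixed coordinates are constant. By (5), the free labels have law proportional to $\prod_i\nu_i\ell_i$ times a factor in $[1-1/n,1+1/n]$. After normalization, this law is at least $(1-2/n)\bigotimes_iP_i$. Multiplying over the loggers proves (b).

**Step 4: claim (c).** Given $Y_{1:n}$, each $S_i$ takes each value with probability at most $1/M'$, where $M'=\beta^2M/8$. Thus a cell with fixed coordinates $C$ has probability at most $(M')^{-|C|}$ under this law, which we call the prior.

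Fix $(y_{1:n},w)$ and a logger $k$. Let $\xi=|C|\log(M'/L)$ on each cell and $\xi=0$ on the leftover. By (4),
$$\mathbb E_{\mathrm{prior}}2^{\xi}\le1+\sum_{\text{cells}}L^{-|C|}\le2+\ln(1/\tau).$$
Let $\mathrm{KL}_k$ be the divergence, in bits, of the posterior (6) from the prior. The variational inequality for relative entropy gives
$$\mathbb E_{\mathrm{posterior}}\,\xi\le\mathrm{KL}_k+\log\{2+\ln(1/\tau)\}.$$
Both laws factor over the loggers, so $\sum_k\mathbb E\,\mathrm{KL}_k$ is the leakage. Summing and averaging,
$$\mathbb E|D|\cdot\log(M'/L)\le B+O(\log n).$$
Since $\log(M'/L)=d-O(\log T)$, claim (c) follows.

**Step 5: claim (d).** Fix $(y_{1:n},w)$ of positive probability and a nonempty set $H$ of logger $k$'s coordinates. For any distinct values of its other coordinates, there are at least $(\beta M/2-n)^{|H|}$ completions with distinct entries. By privacy, their weights differ by factors of at most $e^{d|H|/2}$. Any assignment to $H$ therefore carries at most a fraction
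$$\Big(\frac{e^{d/2}}{\beta M/2-n}\Big)^{|H|}$$
of the initial weight. Because $\sqrt e<2$, this is less than $L^{-|H|}$ when $C_1$ is large. Hence Step 1 chooses $C=\emptyset$ and stops. ∎

We now turn Lemma 1 into a bound on Fisher information. Fix $g=\eta+\theta(r-q_0)\in\mathcal T$. With the label map of Lemma 1, consider the instances
$$p_t(s)\propto1+t\eta(Z(s)),\qquad q_t=q_0+t\theta\sigma^2.\tag{7}$$
We restrict $t$ to an interval on which $1+t\eta\in[1/2,2]$ and $q_t\in[\beta,1-\beta]$, so these instances are simple. Let $Q_t$ have density $(1+t\eta)\{1+t\theta(r-q_0)\}$ with respect to $Q$. Its score is the bounded function
$$g_t=\frac{\eta}{1+t\eta}+\frac{\theta(r-q_0)}{1+t\theta(r-q_0)}.$$
Put $\bar g_t=\mathbb E_{Q_t}[g_t\mid Y]$ and $c_t(Y)=\operatorname{var}_{Q_t}(g_t\mid Y)$.

**Lemma 2.** *Uniformly on this interval, the Fisher information of $G$ about $t$ satisfies*
$$\mathcal F(t)\le n\,\mathbb E_{Q_t}[\bar g_t^2]+\mathbb E_t\sum_{i\in D}c_t(Y_i)+O(1),$$
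*where the constant may depend on $g$.*

*Proof.* The law of $W$ given the data does not depend on $t$. So the score of the data and transcript is $\Sigma=\sum_ig_t(O_i)$ minus a constant. The score of $G$ is its conditional expectation given $G$. Hence
$$\mathcal F(t)=\operatorname{var}_t(\Sigma)-\mathbb E_t\operatorname{var}_t(\Sigma\mid G).$$
The $O_i$ are independent, and the average of their laws is within $O(1/n)$ of $Q_t$. Thus $\operatorname{var}_t(\Sigma)\le n\mathbb E_{Q_t}g_t^2+O(1)$.

The distribution $P_i$ is exactly the $Q_t$-law of the label given $Y=Y_i$. If one probability law is pointwise at least $\lambda$ times another, then every variance under the first is at least $\lambda$ times the variance under the second. By Lemma 1(a) and (b),
$$
\begin{aligned}
\mathbb E_t\operatorname{var}_t(\Sigma\mid G)&\ge(1-2K/n)\,\mathbb E_t\Big[\mathbf 1_E\sum_{i\notin D}c_t(Y_i)\Big]\\
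&\ge n\,\mathbb E_{Q_t}c_t-\mathbb E_t\sum_{i\in D}c_t(Y_i)-O(1).
\end{aligned}
$$
Subtract, and use $\mathbb E_{Q_t}g_t^2-\mathbb E_{Q_t}c_t=\mathbb E_{Q_t}\bar g_t^2$. ∎

## B Proofs

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose $G$ takes finitely many values, with positive, continuously differentiable probabilities on $[-b,b]$, and $J(t)$ is continuously differentiable. Then every estimator based on $G$ satisfies
$$\sup_{|t|\le b}\mathbb E_t(\hat J-J(t))^2\ge\frac{\big(\int J'(t)\lambda_b(t)\,dt\big)^2}{\sup_{|t|\le b}\mathcal F(t)+10/b^2}.\tag{8}$$
Here $\lambda_b$ is the squared-cosine density on $[-b,b]$, whose Fisher information is less than $10/b^2$.

**Proof of Theorem 1.** Put $\psi=\bar g+\delta(g-\bar g)$. This is the conditional mean of a summand of the estimator given its record. The first-order condition in (1) is
$$\mathbb E_Q[\psi g']=\mathbb E_Q[\phi g']\qquad\text{for all }g'\in\mathcal T.$$
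Taking $g'=g$ shows that $V_\delta=\Lambda_\delta(g)$. The condition also holds for constants, since $\psi$ and $\phi$ have mean zero. Consequently, for every label $z$ and action $a'$,
$$\mathbb E_Q[\psi-\phi\mid z]=0,\qquad\mathbb E_Q[(\psi-\phi)\mathbf 1\{a=a'\}(r-q_0)\mid z]=0.\tag{9}$$

Take any instance and choose a record uniformly at random. Given its context $s$, the law of $(k,a,r)$ has density
$$1+\{q(s,a)-q_0\}(r-q_0)/\sigma^2$$
with respect to $Q(\cdot\mid z=Z(s))$. By (9), $\psi$ and $\phi$ have the same mean under this law. The mean of $\phi$ is $\sum_a\pi^e(a\mid s)q(s,a)-J_0$. Averaging over $s$ proves unbiasedness.

The summands are independent, so $n\operatorname{var}(\hat J_\delta)$ is at most their average second moment. Uniformly over $\mathcal M_n$, this tends to $\Lambda_\delta(g)=V_\delta$.

Given $Y_{1:n}$, the bits $\Delta_i$ are independent of the contexts. On a fixed instance, the rest of the transcript is a function of these bits and the disclosed contexts. The leakage is therefore at most $d\,\mathbb E\sum_i\Delta_i$, which gives both leakage claims. ∎

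**Proof of Theorem 2.** *Upper bound.* If $\kappa=0$ and $V(0)<\infty$, apply Theorem 1 with $\delta=0$. If $\kappa>0$, take an optimal $\delta$ and $\gamma\in(0,1)$. The rule $(1-\gamma)\delta$ meets the leakage budget for large $n$. Since $\Lambda_{(1-\gamma)\delta}\ge(1-\gamma)\Lambda_\delta$, we have $V_{(1-\gamma)\delta}\le V(\kappa)/(1-\gamma)$. Let $\gamma\downarrow0$.

*Lower bound.* Take any sequence of admissible protocols and fix $g\in\mathcal T$. Apply Lemma 1, and consider the path (7) for $|t|\le b=cb_n$. For a small constant $c>0$ and large $n$, the path lies in $\mathcal M_n$. All error terms below are uniform on this interval.

The value along the path is
$$J(t)=\frac{\sum_z\hat\nu(z)\{1+t\eta(z)\}\sum_a\pi^e(a\mid x)q_t(z,a)}{\sum_z\hat\nu(z)\{1+t\eta(z)\}},$$
where $\hat\nu=\nu+O(1/n)$ is the vector of label frequencies. Differentiating,
$$J'(t)=\mathbb E_\nu\Big[\eta v_0+\sum_a\pi^e\theta\sigma^2\Big]+o(1)=\mathbb E_Q[\phi g]+o(1).$$

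Define the disclosure rule
$$\delta_t(y)=\frac{\mathbb E_t\sum_{i\in D}\mathbf 1\{Y_i=y\}}{\mathbb E_t\sum_{i\le n}\mathbf 1\{Y_i=y\}}.$$
Its denominator is $n\{Q(Y=y)+o(1)\}$. By Lemma 1(c) and $\log T=o(d)$, we have $\mathbb E_Q\delta_t\le\kappa+o(1)$. Since $Q_t\to Q$ and $g_t\to g$ on a finite set, Lemma 2 yields
$$\frac{\mathcal F(t)}n\le\Lambda_{\delta_t}(g)+o(1)\le\Lambda^*(g)+o(1),\qquad\Lambda^*(g)=\max_{\mathbb E_Q\delta\le\kappa}\Lambda_\delta(g).$$
The second inequality uses compactness of the set of rules.

The estimate is a function of $G$, and $nb^2\to\infty$. Hence (8) gives, for every $\gamma>0$,
$$\liminf_n n\mathcal R_n(B,T)\ge\frac{(\mathbb E_Q[\phi g])^2}{\Lambda^*(g)+\gamma}\ge2\mathbb E_Q[\phi g]-\Lambda^*(g)-\gamma.$$
Letting $\gamma\downarrow0$ and optimizing over $g$ gives the lower bound
$$\sup_{g\in\mathcal T}\ \min_{\mathbb E_Q\delta\le\kappa}\{2\mathbb E_Q[\phi g]-\Lambda_\delta(g)\}.$$
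The expression in braces is continuous, concave in $g$ and affine in $\delta$. Both domains are convex, and the set of rules is compact. Under these conditions Sion's (1958) theorem allows the supremum and minimum to be exchanged, which gives $V(\kappa)$. ∎

**Proof of Theorem 3.** (i) Under $Q$, the label given $Y$ has law $\nu(\cdot\mid z_k)$. Since $r-q_0$ is never zero, $\kappa^*=Q(\operatorname{var}_Q(\phi\mid Y)>0)$. Taking $g=\phi$ in (1) gives
$$V_\delta\ge V^*+\mathbb E_Q[(1-\delta)\operatorname{var}_Q(\phi\mid Y)].$$
Thus $V_\delta=V^*$ forces $\delta=1$ wherever this conditional variance is positive, and so $\mathbb E_Q\delta\ge\kappa^*$.

Conversely, let $\delta$ be the indicator of that set. Then
$$2\mathbb E_Q[\phi g]-\Lambda_\delta(g)=V^*-\Lambda_\delta(g-\phi)$$
for every $g\in\mathcal T$, so $V_\delta=V^*$.

(ii) If a function $\psi(Y)$ satisfies (9), then for all $g\in\mathcal T$,
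$$2\mathbb E_Q[\phi g]-\mathbb E_Q\bar g^2=2\mathbb E_Q[\psi\bar g]-\mathbb E_Q\bar g^2\le\mathbb E_Q\psi^2.$$
When $V(0)$ is finite, the proof of Theorem 1 supplies such a $\psi$ with $\mathbb E_Q\psi^2=V(0)$. Hence $V(0)$ is the minimum of $\mathbb E_Q\psi^2$ subject to (9), and is infinite if there is no solution.

Write $\psi=\alpha+h(r-q_0)$, where $\alpha$ and $h$ are functions of $(k,z_k,a)$. Then $\mathbb E_Q\psi^2=\mathbb E_Q\alpha^2+\mathbb E_Q[h^2\sigma^2]$, and (9) becomes
$$\mathbb E_Q[\alpha\mid z]=v_0-J_0,\qquad\sum_k\rho_k\pi_k(a\mid z)h(k,z_k,a)=\pi^e(a\mid x).$$
By Jensen's inequality, the least value of $\mathbb E_Q\alpha^2$ is $\operatorname{var}_\nu[v_0]$, attained at $\alpha=v_0-J_0$.

The product assumption lets us vary one policy while holding $x$ and the other policies fixed. Each summand in the second constraint must therefore be a function $\lambda_k(x,a)$ alone. It must vanish when $\tilde\pi_k(a\mid x)=0$. With the convention $0/0=0$,
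$$\mathbb E_Q[h^2\sigma^2]=\mathbb E_\nu\sum_a\sigma^2(x,a)\sum_k\frac{\lambda_k(x,a)^2}{\rho_k\tilde\pi_k(a\mid x)}.$$
Subject to $\sum_k\lambda_k=\pi^e$, the Cauchy–Schwarz inequality shows that the minimum is at $\lambda_k\propto\rho_k\tilde\pi_k$. This gives (2). If all $\tilde\pi_k$ vanish at some $(x,a)$ with $\pi^e(a\mid x)>0$, the constraint is infeasible and both sides of (2) are infinite. ∎

**Proof of Theorem 4.** (i) The function $\delta\mapsto V_\delta$ is convex. It is invariant under exchanging the loggers and under $r\mapsto1-r$. We may therefore take $\delta$ to depend only on the action. Since $Q(a=1)=2/3$, its value $\delta_1$ at action 1 is at most $3\kappa/2$.

Under $Q$, the residual $r-1/2$ is symmetric and independent of $(k,z,a)$. So $\Lambda_\delta$ splits into separate terms for $\eta$, $\theta(\cdot,0)$ and $\theta(\cdot,1)$. Only the last enters $\mathbb E_Q[\phi g]$, and we set the other two to zero. By concavity and symmetry, we may take
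$$\theta(10,1)=\theta(01,1)=4(\theta_++\theta_-),\qquad\theta(11,1)=4(\theta_+-\theta_-).$$
Then
$$V_\delta=\sup_{\theta_+,\theta_-}\Big\{2\theta_++\frac23\theta_--\frac83\big(\theta_+^2+\delta_1\theta_-^2\big)\Big\}=\frac38+\frac1{24\delta_1}.$$
The best choice is $\delta_1=3\kappa/2$. Setting $\delta_1=1$ gives $V^*=5/12$.

(ii) For the upper bound, let $j=\min(n/2,\lfloor B/(2d)\rfloor)$. If $j=0$, return $1/2$. Otherwise, disclose the first $j$ contexts of each logger and apply pooled importance sampling to these records. This leaks at most $B$ bits. The estimate is an unbiased average of $2j$ independent terms in $[0,2]$, so its variance is at most $1/(2j)$.

For the lower bound, apply Lemma 1 with uniform $\nu$ and $q_0=1/2$, so that $\beta=1/4$. In (7), take $\eta=0$, $\theta(\cdot,0)=0$,
$$\theta(10,1)=\theta(01,1)=1,\qquad\theta(11,1)=-1,$$
and $|t|\le1$. These instances are simple, and $J'(t)=1/12+O(1/n)$.

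Under $Q_t$, given that a logger plays action 1, the other logger agrees with probability $1/2$. The two signs of $\theta$ cancel, so the $Q_t$-law of $Y$ does not depend on $t$. Hence $\bar g_t=0$. Lemma 2 and Lemma 1(c) give
$$\mathcal F(t)=O(1+\mathbb E_t|D|)=O(1+\min(n,B/d)).$$
Inequality (8) with $b=1$ proves the lower bound.

(iii) Use the same path. By Lemma 1(d), $D=\emptyset$, so $\mathcal F(t)=O(1)$. Inequality (8) then bounds the risk below by a positive constant. ∎
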